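# Minimax-Variance Gradient Estimation via Multiscale Noise-Sharing in Online Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Online evolution strategies (ES) estimate the gradient of an unrolled computation graph from loss values, one window of $W$ steps at a time. Li et al. (2023) proved that Noise-Reuse ES (NRES) has the least variance in a one-parameter family of such estimators, assuming that antithetic loss differences are linear. We remove both the assumption and the restriction to that family. Let $b_k$ bound the influence of perturbations that are at least $k$ steps old. Among all unbiased black-box estimators with the expected cost of NRES, the least worst-case variance of a window's estimate is, up to universal constants,
$$\frac1W\Big(\sum_{k<W}\frac{b_k}{\sqrt{k+1}}\Big)^2 .$$
A new online estimator, unbiased on every graph, attains this value. NRES is exactly minimax for $W=1$. On graphs with memory time $\tau$ and horizon $T$, however, its worst-case variance is too large by a factor $\Omega(W/\tau)$ per window and $\Omega(T/\tau)$ per episode.

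## 1 Introduction

Recurrent networks, learned optimizers and control policies are trained by applying one parameter vector many times to an evolving state. When the resulting loss is rough or available only as a black box, its smoothed gradient can be estimated by ES. Online ES methods do this without waiting for the unroll to finish.

Li et al. [1] asked how often an online worker should redraw its perturbation. They computed the variance of the estimators $\mathrm{GPES}_K$, which redraw it every $K$ steps, and found that it is best to keep one perturbation for the whole episode. Their theorem covers only this family, and its hypothesis excludes the rough losses that motivate ES.

In this work, we determine how small the variance of any unbiased estimator can be. A worker that keeps its perturbation explores one direction per episode. If perturbations are forgotten after about $\tau$ steps, a window has room for $W/\tau$ directions. The difficulty is to use them while staying unbiased on graphs that do not forget. Our contributions are:

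- We introduce Branching Evolution Strategies (BES), a class of unbiased online estimators containing NRES, and compute its variance exactly for arbitrary losses (Theorem 3).
- For every memory profile, dimension and window length, we show that a member of this class is minimax optimal up to a constant among all adaptive unbiased estimators. This is our main result (Theorem 6).
- We show that not knowing the profile costs a factor $\Theta(\log T)$ per episode (Theorem 8).
- Under the assumption of [1], we improve on every $\mathrm{GPES}_K$ by an unbounded factor using one antithetic pair and no copying of states (Theorem 10 and Corollary 11).

## 2 Online Gradient Estimation: Background and Related Work

**Problem setup.** A graph has states $s_t=f_t(s_{t-1};\theta_t)$ for $1\le t\le T$, with $\theta_t\in\mathbb R^d$. The loss of $s_t$ is written $L_t(\theta_1,\dots,\theta_t)$. Any family of measurable functions $L_t$ can occur, since the state may store all past parameters.

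Fix $\theta$ and $\sigma>0$, and let $\epsilon\sim\mathcal N(0,\sigma^2I_d)$. As in [1], $\theta$ does not change during the episode, so there is no hysteresis. Write $[\theta]_{\times a}$ for $a$ copies of $\theta$. For $0\le a\le t$, put
$$X_{t,a}(\epsilon)=\frac{L_t([\theta]_{\times a},[\theta+\epsilon]_{\times(t-a)})-L_t([\theta]_{\times a},[\theta-\epsilon]_{\times(t-a)})}{2\sigma^2}\,\epsilon .$$
This is the estimate from an antithetic pair that leaves the unperturbed trajectory at time $a$. In particular $X_{t,t}=0$.

We write $|\cdot|$ for the Euclidean norm, $\|X\|^2=\mathbb E|X|^2$ and $\operatorname{Var}X=\operatorname{tr}\operatorname{Cov}X$. Our only standing condition is that all $\|X_{t,a}\|$ are finite.

The target at time $t$ is $G_t=\mathbb EX_{t,0}$, the likelihood-ratio expression for $\nabla_\theta\mathbb EL_t([\theta+\epsilon]_{\times t})$. Let $G_I$ be the average of $G_t$ over an interval $I$, and $G$ its average over the episode.

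**Total variance.** For $H$ dividing $T$, cut the episode into windows $I$ of length $H$. An estimator outputs $\hat G_I$ for each window, and is *unbiased* if $\mathbb E\hat G_I=G_I$ for each. The criterion of [1] is the total variance at a uniformly random window $\mathbf I$:
$$\operatorname{Var}\hat G_{\mathbf I}=\Gamma_H+V_H,\qquad \Gamma_H=\frac HT\sum_I|G_I-G|^2,\qquad V_H=\frac HT\sum_I\operatorname{Var}\hat G_I .$$
Only $V_H$ depends on the estimator. The choice $H=W$ measures one online update. The choice $H=T$, used in [3, 4], measures the noise that remains after averaging an episode's updates.

**Existing estimators.** Truncated ES [2] starts each window from a copy of the unperturbed state, and is biased. Persistent ES [3] keeps its perturbed states and multiplies the loss difference by the sum of all perturbations drawn so far. $\mathrm{GPES}_K$ does the same, with a new draw every $K$ steps for a multiple $K$ of $W$. The case $K=T$ is NRES, found concurrently as ES-Single [4]. It averages $X_{t,0}(\epsilon)$ over the window and takes $2T$ unroll steps per episode.

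**The known variance comparison.** The analysis in [1] rests on the following condition.

**Assumption 1** ([1, Assumption 2]). There are vectors $g_i^t$ such that, for all $t$ and $v_1,\dots,v_t$,
$$L_t(\theta+v_1,\dots,\theta+v_t)-L_t(\theta-v_1,\dots,\theta-v_t)=2\sum_{i\le t}v_i^\top g_i^t .$$

Under this assumption $G_t=\sum_i g_i^t$, and every $\mathrm{GPES}_K$ is unbiased. Theorem 5 of [1] and its corollaries give
$$V_W(\mathrm{GPES}_K)\ \ge\ V_W(\mathrm{NRES})=(d+1)\frac WT\sum_I|G_I|^2. \tag{1}$$
We use Assumption 1 only where stated. All proofs are in the Appendix.

## 3 A Multiscale Class of Unbiased Online Estimators

**Branching Evolution Strategies (BES).** We combine frequent short perturbations with rare long ones that correct the bias. This applies the multilevel debiasing idea [5–9] to the time at which a perturbation begins.

Choose positive integer periods $K_1,\dots,K_J$, each dividing the next, with $K_J\ge T$. Set $K_0=0$, and choose probabilities $p_j\in(0,1]$. The *level-$j$ blocks* are the nonempty sets $((l-1)K_j,lK_j]\cap\{1,\dots,T\}$. Define
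$$a_0(t)=t,\qquad a_j(t)=\max\{0,(\lceil t/K_j\rceil-2)K_j\},\qquad \Delta_{j,t}=X_{t,a_j(t)}-X_{t,a_{j-1}(t)} .$$
Thus $a_j(t)$ is the start of the level-$j$ block preceding that of $t$, or $0$ if there is none.

For each level $j$ and block $B$, independently draw $\epsilon_{j,B}\sim\mathcal N(0,\sigma^2I_d)$ and $\chi_{j,B}\sim\mathrm{Bernoulli}(p_j)$. The estimator is
$$\hat G_I=\frac1{|I|}\sum_{j=1}^J\sum_B\frac{\chi_{j,B}}{p_j}\,D_{j,B,I},\qquad D_{j,B,I}=\sum_{t\in B\cap I}\Delta_{j,t}(\epsilon_{j,B}). \tag{2}$$

**BES algorithm.** The worker advances one unperturbed trajectory and draws each coin one block in advance. If $\chi_{j,B}=1$, it runs an antithetic pair for $B$. For $j\ge2$ it also runs a pair for each level-$(j-1)$ block inside $B$. All these pairs use $\epsilon_{j,B}$. A pair starts from a copy of the unperturbed state one block before its own block (or from $s_0$), and is discarded when its block ends. The output for a window uses only losses from that window.

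**Lemma 2.** *BES is unbiased on every graph. At each time it takes at most $1+8\sum_jp_j$ unroll steps in expectation.*

**Variance characterization of BES.**

**Theorem 3.** *For every graph and interval $I$,*
$$\operatorname{Var}\hat G_I=\frac1{|I|^2}\sum_{j,B}\Big(\frac{\|D_{j,B,I}\|^2}{p_j}-|\mathbb ED_{j,B,I}|^2\Big).$$
*Under Assumption 1, the summand equals*
$$\Big(\frac{d+2}{p_j}-1\Big)\Big|\sum_{t\in B\cap I}\ \sum_{a_j(t)<i\le a_{j-1}(t)}g_i^t\Big|^2 .$$

For $J=1$ and $p_1=1$, BES is NRES, and we recover the equality in (1). To choose among the other members, we measure how fast the graph forgets.

**Definition 4.** A *profile* is a nonincreasing sequence $b=(b_k)_{k\ge0}$ with $b_0>0$ and $b_k=0$ for $k\ge T$. The class $\mathcal G(b)$ consists of the graphs satisfying
$$\|X_{t,a'}-X_{t,a}\|\le b_{t-a}\qquad(0\le a'<a\le t\le T).$$
The *memory time* is $\tau(b)=\sum_kb_k/b_0$.

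Every graph belongs to some $\mathcal G(b)$. For example, suppose the transitions contract the state by a factor $\lambda<1$ and are Lipschitz in the parameter, and the state losses are Lipschitz. Then one can take $b_k$ proportional to $\lambda^k$ for $k<T$.

**Corollary 5.** *On $\mathcal G(b)$, every interval $I$ of length $H$ satisfies*
$$\operatorname{Var}\hat G_I\le\frac1H\sum_{j=1}^J\frac{b_{K_{j-1}}^2\min(K_j,H)}{p_j}.$$

## 4 Minimax-Optimal Evolution Strategies

**The competing estimators.** A *black-box estimator* is any randomized procedure that accesses the graph through unroll steps. In one step it selects a state already generated (initially only $s_0$) and any parameter. It generates the next state and observes that state's loss, but not the state itself.

The procedure may be adaptive, may know $b$, and need not be online. Its outputs may be arbitrary measurable functions of its observations and its randomness. It is *within budget* on a graph if it takes at most $2T$ steps in expectation.

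Let $V_H^*(b)$ be the infimum of $\sup_{\mathcal G(b)}V_H$ over black-box estimators that are unbiased and within budget on $\mathcal G(b)$. Put
$$\Lambda_H(b)=\sum_{k=0}^{H-1}b_k\big(\sqrt{k+1}-\sqrt k\big).$$

**Theorem 6 (main theorem).** *Let $d$, $T$ and the profile $b$ be arbitrary, and let $H$ and $W$ divide $T$.*

*(a) The minimax variance satisfies*
$$\frac1{16}\,\frac{\Lambda_H(b)^2}{H}\ \le\ V_H^*(b)\ \le\ 256\,\frac{\Lambda_H(b)^2}{H}.$$
*A BES estimator with at most two expected unroll steps at each time achieves the upper bound.*

*(b) A single BES estimator with that cost has $V_H\le512\,\Lambda_H(b)^2/H$ on $\mathcal G(b)$ for both $H=W$ and $H=T$.*

*(c) $V_1^*(b)=b_0^2$, and NRES attains this value.*

*(d) For every $H$, the worst-case $V_H$ of NRES on $\mathcal G(b)$ lies in $[\frac23b_0^2,\,b_0^2]$.*

**Remark 7.** We always have $\Lambda_H(b)^2\le b_0^2\min\{\tau(b),H\}$ (Appendix A.3). Hence NRES exceeds the minimax variance by a factor $\Omega(H/\tau(b))$. Even when $W=1$, part (b) lowers the worst-case episode variance by a factor $\Omega(T/\tau(b))$, while losing only a constant per update. Evaluating $\Lambda_H$ gives the following rates, with constants depending only on $\alpha$.

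| $b_k/b_0$ for $k<T$ | Order of $V_H^*(b)/b_0^2$ | Order for NRES |
|---|---|---|
| $\lambda^k$ | $\min\{1,\ 1/((1-\lambda)H)\}$ | $1$ |
| $(k+1)^{-\alpha}$, $\alpha>1/2$ | $1/H$ | $1$ |
| $(k+1)^{-1/2}$ | $\log^2(2H)/H$ | $1$ |
| $(k+1)^{-\alpha}$, $0\le\alpha<1/2$ | $H^{-2\alpha}$ | $1$ |

The case $\alpha=0$ shows that, without forgetting, no estimator improves the worst case of NRES by more than a constant.

**An unknown profile costs a logarithm.** A wrong guess of $b$ never biases BES. There is also a choice of levels that needs no guess.

**Theorem 8.** *Take $J=\lceil\log_2T\rceil+1$, $K_j=2^{j-1}$ and $p_j=1/(8J)$. This BES estimator is within budget. For every profile $b$ and every $H$ dividing $T$, it satisfies on $\mathcal G(b)$*
$$V_H\le16J^2\,\Lambda_H(b)^2/H,\qquad V_T\le32J\,\Lambda_T(b)^2/T .$$
*Conversely, suppose a black-box estimator is unbiased and within budget on all graphs, and has $V_T\le Q\Lambda_T(b)^2/T$ on $\mathcal G(b)$ for every $b$. Then $Q\ge\lfloor\log_2T\rfloor/16$.*

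## 5 Comparison with GPES under Linearity

We now return to the setting of [1]. For a profile $\gamma$, let $\mathcal L(\gamma)$ consist of the graphs that satisfy Assumption 1 with
$$\sum_{i\le t-k}|g_i^t|\le\gamma_k\qquad(0\le k<t\le T).$$

**BES improves on GPES on individual graphs.**

**Corollary 9.** *On each graph in $\mathcal L(\gamma)$, every $\mathrm{GPES}_K$ satisfies*
$$V_W\ge(d+1)|G|^2,\qquad V_T\ge\frac{(d-1)|G|^2}{1+\ln T}.$$
*The estimator of Theorem 6(b), for $b=\sqrt{d+2}\,\gamma$, satisfies $V_H\le512(d+2)\gamma_0^2\,\tau(\gamma)/H$ for $H\in\{W,T\}$.*

For example, take $s_0=0$, $s_t=\lambda s_{t-1}+(1-\lambda)g^\top\theta_t$ and loss $s_t$, where $|g|=1$. Let $\tau=1/(1-\lambda)\le T/2$. Here $\gamma_k=\lambda^k$ and $G_t=(1-\lambda^t)g$, so $|G|\ge1/2$ and $\Gamma_W\le\tau/T$. Every $\mathrm{GPES}_K$ has total variance at least $(d+1)/4$. BES has total variance $O(d\tau/W)$.

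**Masked Evolution Strategies (MES).** Under Assumption 1, an unbounded gain is possible with one antithetic pair. The pair switches its perturbation off at random, and the loss difference during these pauses isolates the effect of older perturbations.

At the start of an episode, draw one level $j$ with probability $p_j$, where now $\sum_jp_j=1$. Draw independent $\epsilon_1,\epsilon_2,\ldots\sim\mathcal N(0,\sigma^2I_d)$ and fair bits $\delta_0,\delta_1,\dots$, and set $\epsilon_0=0$. If $j=1$, set $M_t=\rho_t=1$. Otherwise, with $l=\lceil t/K_{j-1}\rceil$, set
$$M_t=\delta_l,\qquad \rho_t=8(1-\delta_l)(1-\delta_{l-1}).$$
Run the pair with parameters $\theta\pm M_t\epsilon_{\lceil t/K_j\rceil}$, and let $y_t$ be half its loss difference. Output
$$\hat G_I=\frac1{|I|\,p_j\sigma^2}\sum_{t\in I}\rho_t\,y_t\,\xi_t,\qquad \xi_t=\epsilon_{\lceil t/K_j\rceil}+\epsilon_{\lceil t/K_j\rceil-1}.$$
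Like $\mathrm{GPES}_K$, MES takes exactly $2W$ steps per window and never copies a state.

**Theorem 10.** *There are universal constants $C,c>0$ such that the following hold for every profile $\gamma$ and every $W$ dividing $T$.*

*(a) For suitable $(K_j,p_j)$, MES is unbiased on every graph satisfying Assumption 1, and on $\mathcal L(\gamma)$,*
$$\Gamma_H+V_H\le C\Big(\gamma_0^2+\frac{d\,\Lambda_H(\gamma)^2}H\Big)\qquad\text{for }H\in\{W,T\}.$$

*(b) If $T\ge2W$, every black-box estimator that is unbiased and within budget on $\mathcal L(\gamma)$ satisfies*
$$\sup_{\mathcal L(\gamma)}(\Gamma_W+V_W)\ge c\Big(\gamma_0^2+\frac dW\max_{1\le\ell\le W}\ell\gamma_{\ell-1}^2\Big).$$

**Corollary 11.** *Let $\gamma_k=\lambda^k$ for $k<T$, with $0\le\lambda<1$. Let $\tau=1/(1-\lambda)$ and $T\ge2W$. The minimax total variance on $\mathcal L(\gamma)$ is*
$$\Theta\big(1+d\min\{1,\tau/W\}\big),$$
*and MES attains this order. Every $\mathrm{GPES}_K$ has worst-case total variance at least $d+1$.*

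So with the assumption, criterion and per-window cost of [1], the worst-case total variance improves by a factor $\Omega(\min\{d,W/\tau\})$.

## 6 Additional Related Work

**Multilevel debiasing.** Telescoping estimators and the square-root allocation of effort come from multilevel Monte Carlo [5] and its unbiased forms [6, 7, 9]. Coupling trajectories that start at different past times appears in [8].

For unrolled graphs, the closest works are Tallec and Ollivier [10] and Beatson and Adams [11], who randomize the truncation of differentiated computations. The exponent $3/2$ for increments in [11] corresponds to the exponent $1/2$ for tails in Remark 7. The optimality results of [11] and the lower bound of [12] concern families of telescoping estimators. Theorem 6 allows every adaptive procedure that observes losses.

**Lower-bound techniques.** Random signs on small cells go back to Bakhvalov [13]. Our orthogonality argument follows the decision-tree inequalities of [14, 15]. We add losses that reveal information only after a long run with a constant parameter. This forces the estimator to pay for each time scale.

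**Other variance reductions.** The perturbation law [16] and the coupling between workers [17] can also be optimized. These methods do not use the memory of the graph. Prokhorov et al. [18] use multilevel estimates to reduce bias in zeroth-order optimization with Markovian noise. Baxter and Bartlett [19] exploit mixing in policy gradients at the price of a bias.

## 7 Discussion, Limitations, and Future Work

The memory profile determines, up to constants, the least worst-case variance of unbiased ES gradient estimation. Reusing one perturbation is minimax for one-step windows. Over windows much longer than the memory time, sharing noise at several scales is better by an unbounded factor.

**Limitations.** Our optimality statements are minimax. On a particular graph, NRES may still be the best member of BES. The constants are large and unoptimized, and we report no experiments. BES copies states, as truncated ES does, and meets its budget only in expectation. MES avoids both drawbacks but needs Assumption 1.

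**Future work.** The bounds of Theorem 10 match for geometric profiles and for power laws with $\alpha\ne1/2$. For general profiles they can differ by a factor $O(\log^2(2W))$, and we have not closed this gap. Extending the theory to hysteresis also remains open.

## References

1. O. Li, J. Harrison, J. Sohl-Dickstein, V. Smith, L. Metz. Variance-reduced gradient estimation via noise-reuse in online evolution strategies. NeurIPS, 2023. arXiv:2304.12180.
2. L. Metz, N. Maheswaranathan, J. Nixon, D. Freeman, J. Sohl-Dickstein. Understanding and correcting pathologies in the training of learned optimizers. ICML, 2019.
3. P. Vicol, L. Metz, J. Sohl-Dickstein. Unbiased gradient estimation in unrolled computation graphs with persistent evolution strategies. ICML, 2021.
4. P. Vicol, Z. Kolter, K. Swersky. Low-variance gradient estimation in unrolled computation graphs with ES-Single. arXiv:2304.11153, 2023.
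5. M. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56, 2008.
6. D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* 17, 2011.
7. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 2015.
8. P. Glynn, C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability* 51A, 2014.
9. M. Vihola. Unbiased estimators and multilevel Monte Carlo. *Operations Research* 66, 2018.
10. C. Tallec, Y. Ollivier. Unbiasing truncated backpropagation through time. arXiv:1705.08209, 2017.
11. A. Beatson, R. Adams. Efficient optimization of loops and limits with randomized telescoping sums. ICML, 2019.
12. N. Kahalé. On the effective dimension and multilevel Monte Carlo. arXiv:2111.03561, 2021.
13. N. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
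14. R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing* 37, 2007.
15. O. Schramm, J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics* 171, 2010.
16. S. Ma, H. Huang. Revisiting zeroth-order optimization: minimum-variance two-point estimators and directionally aligned perturbations. arXiv:2510.19975, 2025.
17. K. Choromanski, M. Rowland, V. Sindhwani, R. Turner, A. Weller. Structured evolution with compact architectures for scalable policy optimization. ICML, 2018.
18. B. Prokhorov, S. Chebykin, A. Gasnikov, A. Beznosikov. Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. arXiv:2601.01160, 2026.
19. J. Baxter, P. Bartlett. Infinite-horizon policy-gradient estimation. *JAIR* 15, 2001.

## Appendix A: Theory and Proofs

### A.1 Proof of Lemma 2

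The block partitions are nested and $K_J\ge T$. Hence
$$t=a_0(t)\ge a_1(t)\ge\dots\ge a_J(t)=0,\qquad a_j(t)>0\ \Rightarrow\ t-a_j(t)\ge K_j. \tag{3}$$
So $\sum_j\Delta_{j,t}=X_{t,0}$. Taking expectations in (2) gives $\mathbb E\hat G_I=G_I$.

A pair runs only during its own block and the preceding one. At a given time, level $j$ can therefore be running at most two pairs for level-$j$ blocks and two for level-$(j-1)$ blocks. Each is present with probability $p_j$ and costs two steps. The unperturbed trajectory costs one more. ∎

### A.2 Proofs of Theorem 3 and Corollary 5

The summands of (2) are independent, and $\operatorname{Var}(\chi D/p)=\|D\|^2/p-|\mathbb ED|^2$. Under Assumption 1, $X_{t,a}=\sigma^{-2}\epsilon\epsilon^\top\sum_{a<i\le t}g_i^t$. For a fixed vector $h$, the vector $\sigma^{-2}\epsilon\epsilon^\top h$ has mean $h$ and second moment $(d+2)|h|^2$. This proves Theorem 3.

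If $a_j(t)=a_{j-1}(t)$, then $\Delta_{j,t}=0$. Otherwise $a_{j-1}(t)>0$, and (3) gives $\|\Delta_{j,t}\|\le b_{K_{j-1}}$. Thus $\|D_{j,B,I}\|\le|B\cap I|\,b_{K_{j-1}}$. Corollary 5 follows from $\sum_B|B\cap I|^2\le H\min(K_j,H)$. ∎

### A.3 Proof of Theorem 6: upper bounds and part (d)

Let $N(u)=\#\{k:b_k>u\}$, which lies in $[1,T]$ for $0<u<b_0$. Since $b_k=\int_0^{b_0}\mathbf 1\{k<N(u)\}\,du$,
$$\Lambda_H(b)=\int_0^{b_0}\sqrt{\min(N(u),H)}\,du. \tag{4}$$
Cauchy–Schwarz and $\int_0^{b_0}N(u)\,du=\sum_kb_k$ give the inequality in Remark 7.

**Periods.** Put $J=\max\{1,\lceil\log_4T\rceil\}$ and $u_j=2^{-j}b_0$. For $1\le j<J$, let $K_j$ be the least power of two that is at least $N(u_j)$. Let $K_J$ be the least power of two that is at least $T$. Each period divides the next, and $b_{K_{j-1}}\le u_{j-1}$ for $1\le j\le J$. Define
$$w_j(H)=u_{j-1}\sqrt{\min(K_j,H)},\qquad S_H=\sum_jw_j(H).$$
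For $j<J$ we have $u_{j-1}=4(u_j-u_{j+1})$, and $K_j\le2N(u)$ whenever $u\le u_j$. So $w_j(H)$ is at most $4\sqrt2$ times the part of (4) over $[u_{j+1},u_j]$.

Also $w_J(H)\le2^{1-J}b_0\sqrt T\le2b_0$, which is at most $4\sqrt2$ times the part of (4) over $[u_1,u_0]$. Summing,
$$S_H\le4\sqrt2\,\Lambda_H(b). \tag{5}$$

**Probabilities.** Take $p_j=w_j(H)/(8S_H)$. By Lemma 2 the expected cost is at most two steps at each time. By Corollary 5 and (5),
$$V_H\le8S_H^2/H\le256\,\Lambda_H(b)^2/H.$$
The periods do not depend on $H$. Averaging the probabilities for $H=W$ and $H=T$ preserves the cost and at most doubles each bound. This proves (b).

**NRES.** Since $\|X_{t,0}\|=\|X_{t,0}-X_{t,t}\|\le b_0$, NRES has $V_H\le b_0^2$. The graph $L_t=g^\top\theta_t$ with $|g|^2=b_0^2/(d+2)$ belongs to $\mathcal G(b)$. On it, NRES has $V_H=\frac{d+1}{d+2}b_0^2\ge\frac23b_0^2$. This proves (d) and the upper bound in (c). ∎

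### A.4 Proof of Theorem 6: lower bounds

Fix an estimator that is unbiased and within budget on $\mathcal G(b)$. We may assume its worst-case $V_H$ is finite. Let $n=T/H$, and fix $\eta\in(0,1)$ and an integer $R\ge5$.

**Step 1: cells and scales.** Take a compact subset of $\{u\in\mathbb R^d:u_1>0\}$ of Gaussian probability at least $(1-\eta/2)/2$. Cut it into finitely many Borel cells $C_c$ of small diameter, and discard null cells. Put
$$\pi_c=2\Pr(\epsilon\in C_c),\qquad \mu_c=2\,\mathbb E\big[\mathbf 1\{\epsilon\in C_c\}\,\epsilon/|\epsilon|\big].$$
For small enough cells, $\pi_c\le\eta$ and $u/|u|$ varies by at most $\eta/2$ on each. Then
$$|\mu_c|\le\pi_c\le\eta,\qquad \sum_c\pi_c\le1,\qquad \sum_c|\mu_c|\ge1-\eta. \tag{6}$$

Let $m=\max\{0,\lfloor\log_2H\rfloor-1\}$. In this proof $j$ ranges over $0,\dots,m$. Define
$$\beta_j=b_{2^j-1}-b_{2^{j+1}-1}\ \ (j<m),\qquad \beta_m=b_{2^m-1},\qquad \omega_j=\frac{H-2^j+1}H .$$
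Also let $\kappa_0=1$ and $\kappa_j=2^{j-1}$ for $j\ge1$, so that $\sum_{i\le j}\kappa_i=2^j$.

**Step 2: a random graph.** For each triple $\alpha=(I,j,c)$, independently draw a uniform sign $\zeta_\alpha$ and a uniform $e_\alpha\in\{1,\dots,R\}$. Call $x_\alpha^\pm=e_\alpha\pm\zeta_\alpha$ the two *entries* of $\alpha$.

Given $t\in I$ and $\theta_1,\dots,\theta_t$, put $u=\theta_t-\theta$. Let $r$ be the length of the final run of parameters equal to $\theta_t$, counting only times in $I$. Define
$$L_t=\frac{\sigma^2}{|u|}\sum_{j:\,2^j\le r}\beta_j\,x^\pm_{(I,j,c)}\quad\text{if }u\in\pm C_c,$$
and $L_t=0$ if $u$ lies in no such set. These losses are bounded.

For $\epsilon\in\pm C_c$,
$$X_{t,a}(\epsilon)=\pm\frac{\epsilon}{|\epsilon|}\sum_{j:\,2^j\le\min(t-a,\ t-\min I+1)}\beta_j\,\zeta_{(I,j,c)},$$
and $X_{t,a}$ vanishes outside these sets. For $a'<a$, the difference $X_{t,a'}-X_{t,a}$ involves only scales with $2^j>t-a$. The corresponding $\beta_j$ sum to at most $b_{t-a}$. So every realization belongs to $\mathcal G(b)$.

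Scale $j$ appears in $X_{t,0}$ for a fraction $\omega_j$ of the times in $I$. With $\nu_{(I,j,c)}=\omega_j\beta_j\mu_c$, we get
$$G_I=\sum_{j,c}\zeta_{(I,j,c)}\,\nu_{(I,j,c)},\qquad \mathbb E|G_I|^2\le\sum_j\beta_j^2\sum_c\pi_c^2\le\eta b_0^2. \tag{7}$$
From here on, expectations include the random graph.

**Step 3: what the estimator learns.** Whenever a loss is evaluated, reveal every entry appearing in its formula. Let $\mathcal F$ be generated by the estimator's randomness and all revealed entries. The outputs are $\mathcal F$-measurable.

For fixed randomness, the entries revealed next are determined by those revealed earlier. Each complete transcript is therefore the event that specified entries take specified values. It follows that, given $\mathcal F$, the pairs $(e_\alpha,\zeta_\alpha)$ remain independent, each conditioned only on its own revealed entries.

Put $\phi_\alpha=\mathbb E[\zeta_\alpha\mid\mathcal F]$. For $\alpha\ne\alpha'$, conditional independence gives
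$$\mathbb E\,\phi_\alpha\phi_{\alpha'}=\mathbb E\,\zeta_\alpha\zeta_{\alpha'}=0 .$$
If no entry of $\alpha$ is revealed, then $\phi_\alpha=0$. The same holds if exactly one is revealed and it lies in $[2,R-1]$, since both signs are then equally likely. An entry outside this range requires $e_\alpha\in\{1,2,R-1,R\}$. Writing $q_\alpha$ for the probability that both entries are revealed, we obtain
$$\mathbb E\phi_\alpha^2\le q_\alpha+4/R .$$

**Step 4: what it pays.** Revealing $x^+_{(I,j,c)}$ requires at least $2^j$ unroll steps at times in $I$ with parameters in $\theta+C_c$. These are the steps that produce the final run. The same holds for $x^-_{(I,j,c)}$ and $\theta-C_c$.

These sets of steps are disjoint for different windows, cells and signs. For each window, cell and sign, apply $\sum_{i\le j}\kappa_i=2^j$ to the largest revealed scale. This shows that the number of steps is at least the sum of $\kappa_j$ over all revealed entries. The budget $2T$ therefore gives
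$$\sum_{\alpha=(I,j,c)}\kappa_jq_\alpha\le T. \tag{8}$$

**Step 5: the variance.** By unbiasedness and (7), each $\alpha=(I,j,c)$ satisfies
$$\mathbb E[\phi_\alpha\hat G_I]=\mathbb E[\zeta_\alpha\hat G_I]=\mathbb E[\zeta_\alpha G_I]=\nu_\alpha .$$
Let $\Psi=\sum_j\omega_j\beta_j\sqrt{\kappa_j}$. Apply Bessel's inequality to each coordinate of each $\hat G_I$, and then Cauchy–Schwarz with (6) and (8):
$$\sum_I\mathbb E|\hat G_I|^2\ \ge\ \sum_\alpha\frac{|\nu_\alpha|^2}{q_\alpha+4/R}\ \ge\ \frac{\big(\sum_\alpha\sqrt{\kappa_j}\,|\nu_\alpha|\big)^2}{\sum_\alpha\kappa_j(q_\alpha+4/R)}\ \ge\ \frac{n^2(1-\eta)^2\Psi^2}{T+\frac4R\sum_\alpha\kappa_j}.$$
The worst-case $V_H$ is at least $\frac1n\sum_I(\mathbb E|\hat G_I|^2-\mathbb E|G_I|^2)$. Use (7), let $R\to\infty$, and then let $\eta\to0$. This gives
$$V_H^*(b)\ge\Psi^2/H .$$
For $H=1$ we have $\Psi=b_0$. This completes (c), and also (a) for $H=1$.

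**Step 6: $\Psi\ge\Lambda_H(b)/4$ for $H\ge2$.** Both sides are linear in $b$, and every profile is a nonnegative combination of the profiles $b_k=\mathbf 1\{k<N\}$. It suffices to treat these. For such a profile, $\Lambda_H^2=\min(N,H)$ and $\Psi^2=\omega_j^2\kappa_j$, where $j\le m$ is largest with $2^j\le N$.

If $j<m$, then $\kappa_j\ge2^{j-1}>N/4$ and $\omega_j\ge1/2$. So $\Psi^2\ge N/16$.

If $j=m$, then $x=2^m/H$ lies in $(1/4,1/2]$. So $\Psi^2\ge(1-x)^2xH/2\ge H/16$. ∎

### A.5 Proof of Theorem 8

**Upper bounds.** The budget follows from Lemma 2. Put $v_j=b_{K_{j-1}}\sqrt{\min(K_j,H)}$. Corollary 5 gives $V_H\le(8J/H)\sum_jv_j^2$.

Monotonicity of $b$ gives $\Lambda_H\ge b_k\sqrt{\min(k+1,H)}$ for every $k$. Since $K_j\le2(K_{j-1}+1)$, we have $v_j^2\le2\Lambda_H^2$. This proves the first bound. For $H=T$, Minkowski's inequality and (4) give
$$\Big(\sum_jv_j^2\Big)^{1/2}\le\int_0^{b_0}\Big(\sum_{j:\,K_{j-1}<N(u)}K_j\Big)^{1/2}du\le\int_0^{b_0}\sqrt{4N(u)}\,du=2\Lambda_T,$$
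which proves the second.

**Lower bound.** Assume $T\ge2$, and use the notation of A.4 with $H=T$. The zero graph belongs to every $\mathcal G(b)$, so the output on it is almost surely zero. Let $q_{j,c}$ be the probability that, on the zero graph, the estimator evaluates a loss with $r\ge2^j$ and $u\in C_c\cup-C_c$. The counting in Step 4 gives $\sum_{j,c}\kappa_jq_{j,c}\le2T$.

For fixed $(j,c)$, consider the graph with loss $\pm\sigma^2/(|u|\sqrt{\pi_c})$ when $u\in\pm C_c$ and $r\ge2^j$, and zero otherwise. It belongs to $\mathcal G(b)$ for $b_k=\mathbf 1\{k<2^j\}$, which has $\Lambda_T^2=2^j$. Its target is $G=\omega_j\mu_c/\sqrt{\pi_c}$, so $|G|^2\le\eta$.

With the same randomness, the runs on this graph and on the zero graph agree until such a loss is evaluated. Hence $\Pr(\hat G\ne0)\le q_{j,c}$. By Cauchy–Schwarz,
$$\frac{|\mu_c|^2}{4\pi_c}\le|G|^2\le q_{j,c}\,\mathbb E|\hat G|^2\le q_{j,c}\Big(\frac{Q2^j}T+\eta\Big).$$
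By (6), $\sum_c|\mu_c|^2/\pi_c\ge(1-\eta)^2$. Therefore
$$2T\ge\sum_{j=0}^m\frac{2^{j-1}(1-\eta)^2}{4(Q2^j/T+\eta)} .$$
Letting $\eta\to0$ gives $Q\ge(m+1)/16=\lfloor\log_2T\rfloor/16$. ∎

### A.6 Proof of Corollary 9

The moment formula in A.2 shows that $\mathcal L(\gamma)\subset\mathcal G(\sqrt{d+2}\,\gamma)$. Theorem 6(b) and Remark 7 then give the bound for BES. The bound on $V_W(\mathrm{GPES}_K)$ follows from (1) and Jensen's inequality.

The episode average of $\mathrm{GPES}_K$ is $\sigma^{-2}\sum_{l,l'}\epsilon_l\epsilon_{l'}^\top A_{ll'}$, where
$$A_{ll'}=\frac1T\sum_{t:\,\lceil t/K\rceil\ge l}\ \ \sum_{i\le t:\,\lceil i/K\rceil=l'}g_i^t .$$
By Isserlis' formula, its variance is
$$d\sum_{l,l'}|A_{ll'}|^2+\sum_{l,l'}A_{ll'}^\top A_{l'l}\ \ge\ (d-1)\sum_{l,l'}|A_{ll'}|^2 .$$
We have $A_{ll'}=A_{l'l'}$ for $l\le l'$, and $\sum_lA_{ll}=G$. By Cauchy–Schwarz,
$$\sum_{l,l'}|A_{ll'}|^2\ge\sum_ll\,|A_{ll}|^2\ge\frac{|G|^2}{1+\ln T}.$$
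This proves the bound on $V_T$. ∎

### A.7 Proof of Theorem 10(a)

Take $K_j,u_j,w_j,S_H$ from A.3, applied to $\gamma$, and set
$$p_j=\frac13\Big(\frac{w_j(1)}{S_1}+\frac{w_j(W)}{S_W}+\frac{w_j(T)}{S_T}\Big).$$
Put $Y_t=\rho_ty_t\xi_t/\sigma^2$. Let $\mathbb E'$ denote expectation given the level $j$ and the bits.

**Mean.** Assumption 1 gives $y_t=\sum_{i\le t}M_i\,\epsilon_{\lceil i/K_j\rceil}^\top g_i^t$. Hence
$$\mathbb E'Y_t=\sum_{a_j(t)<i\le t}\rho_tM_i\,g_i^t .$$
The product $\rho_tM_i$ vanishes for $a_{j-1}(t)<i\le t$, and has mean $1$ for $i\le a_{j-1}(t)$. Thus
$$\mathbb E[Y_t\mid j]=\sum_{a_j(t)<i\le a_{j-1}(t)}g_i^t.$$
By (3) these sum over $j$ to $G_t$, which proves unbiasedness.

**One step.** On $\mathcal L(\gamma)$, (3) gives $\sum_{i\le a_{j-1}(t)}|g_i^t|\le u_{j-1}$. When $\rho_t\ne0$, only these indices contribute to $y_t$. In that case $\mathbb E'y_t^2\le\sigma^2u_{j-1}^2$ and $|\mathbb E'y_t\xi_t|\le\sigma^2u_{j-1}$. Isserlis' formula gives
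$$\mathbb E'[y_t^2|\xi_t|^2]=\mathbb E'y_t^2\;\mathbb E'|\xi_t|^2+2|\mathbb E'y_t\xi_t|^2 .$$
Since $\mathbb E'|\xi_t|^2\le2d\sigma^2$,
$$|\mathbb E'Y_t|\le\rho_tu_{j-1},\qquad \mathbb E'|Y_t|^2\le2(d+1)\rho_t^2u_{j-1}^2 .$$

**Covariances.** Let $t$ and $t'$ lie in level-$j$ blocks $l$ and $l'\ge l+2$. Under $\mathbb E'$, the vector $Y_t$ depends only on $\epsilon_1,\dots,\epsilon_l$. The vector $\xi_{t'}$ is centered and independent of these, and $y_{t'}$ is linear in the noises. So conditioning on $\epsilon_1,\dots,\epsilon_l$ does not change the mean of $Y_{t'}$. Thus $Y_t$ and $Y_{t'}$ are uncorrelated under $\mathbb E'$.

The conditional variance of $\sum_{t\in I}Y_t$ is therefore at most three times the sum of the variances of its block sums. For $|I|=H$, this is at most $3\min(K_j,H)\sum_{t\in I}\mathbb E'|Y_t|^2$.

**Conclusion.** Add the squared conditional mean, and use $\mathbb E[\rho_t^2\mid j]\le16$. Since $w_j(1)=u_{j-1}$, we get for $H\in\{W,T\}$
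$$\mathbb E|\hat G_I|^2\le\sum_j\frac1{p_j}\Big(16\,w_j(1)^2+\frac{96(d+1)\,w_j(H)^2}H\Big)\le48S_1^2+\frac{288(d+1)S_H^2}H .$$
Now use $S_1\le2\gamma_0$ and (5). The total variance is at most the average of these second moments. ∎

### A.8 Proof of Theorem 10(b)

First let $L_t=\pm g^\top\theta_t$ with $|g|=\gamma_0$ and signs alternating between windows. Since $T\ge2W$, we have $|G|\le\gamma_0/3$ and $\Gamma_W\ge8\gamma_0^2/9$. This proves the claim for $d<64$. For $d\ge64$ it now suffices to show that
$$\sup_{\mathcal L(\gamma)}V_W\ge\frac{d\,\ell\gamma_{\ell-1}^2}{512W}\qquad(1\le\ell\le W). \tag{9}$$
We may assume that the left side is finite and that $\gamma_{\ell-1}>0$.

**A random linear graph.** Put $n=T/W$, $q=\lfloor W/\ell\rfloor\ge W/(2\ell)$ and $h=\lceil\ell/2\rceil$. Place $q$ disjoint blocks $B=\{a+1,\dots,a+\ell\}$ in each window. Give each block an independent uniform unit vector $z_B$, and set
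$$L_t=\gamma_{\ell-1}\,z_B^\top(\theta_{a+1}-\theta)\qquad(a+h\le t\le a+\ell).$$
All other losses are zero. This graph belongs to $\mathcal L(\gamma)$. Its targets are $G_I=\vartheta\sum_{B\subset I}z_B$, where $\vartheta=\gamma_{\ell-1}(\ell-h+1)/W$. Hence
$$\mathbb E|G_I|^2=q\vartheta^2\ge\frac{\ell\gamma_{\ell-1}^2}{8W}.$$

**What the estimator learns.** Let $P_B$ project onto the span of the vectors whose inner product with $z_B$ has been observed. Let $N_B$ be its final rank. Distinct such vectors require disjoint chains of $h$ unroll steps inside $B$. So $\sum_B\mathbb EN_B\le2T/h$.

Given the estimator's randomness and its observations so far, the $z_B$ are independent, and $z_B-P_Bz_B$ is uniform on a centered sphere in $\ker P_B$. This follows by induction: the next direction is determined by the past, and conditioning a uniform point of a sphere on one coordinate leaves a uniform point of a smaller sphere.

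At termination, $\phi_B=P_Bz_B$ is therefore the conditional mean of $z_B$. Conditional independence gives $\mathbb E\phi_B^\top\phi_{B'}=\mathbb Ez_B^\top z_{B'}=0$ for $B\ne B'$.

When the rank rises from $i$ to $i+1$, the conditional expected increase of $|P_Bz_B|^2$ is at most $1/(d-i)$. The increases with $i\le d/2$ contribute at most $2\mathbb EN_B/d$ in expectation. The others total at most $1$, and occur only if $N_B>d/2$. By Markov's inequality, $\mathbb E|\phi_B|^2\le4\mathbb EN_B/d$. Thus
$$\sum_B\mathbb E|\phi_B|^2\le\frac{8T}{dh}.$$

**The variance.** Unbiasedness gives
$$\mathbb E\Big[\hat G_I^\top\sum_{B\subset I}\phi_B\Big]=\mathbb E\Big[G_I^\top\sum_{B\subset I}z_B\Big]=q\vartheta .$$
Sum over $I$ and apply Cauchy–Schwarz. Since $qh\ge W/4$,
$$\frac1n\sum_I\mathbb E|\hat G_I|^2\ge\frac{nq^2\vartheta^2dh}{8T}\ge\frac d{32}\,q\vartheta^2 .$$
Subtracting $\mathbb E|G_I|^2=q\vartheta^2$ leaves at least $dq\vartheta^2/64$. This proves (9). ∎

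### A.9 Proof of Corollary 11

The upper bound follows from Theorem 10(a) and Remark 7, since $\tau(\gamma)\le\tau$. For the lower bound, take $\ell=\min(\lfloor\tau\rfloor,W)$ in Theorem 10(b). Then $\ell\ge\min(\tau,W)/2$ and $\lambda^{\ell-1}\ge1/e$. Finally, the graph $L_t=g^\top\theta_t$ with $|g|=1$ belongs to $\mathcal L(\gamma)$. On it, (1) gives $V_W(\mathrm{GPES}_K)\ge d+1$. ∎
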